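# Linear Dynamically Frozen Bits Never Increase the Weight Enumerator of a Polar Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the weight distribution of a polar code with dynamically frozen bits to that of the static code, which has the same information set and all frozen bits zero. For every information set and every choice of *linear* dynamic constraints, we prove that the weight enumerator is at most that of the static code at every point of $[0,1]$. If the first input bit is frozen, the union bound therefore cannot increase on any binary memoryless symmetric channel. For decreasing monomial codes we determine the case of equality: the inequality is strict on all of $(0,1)$ unless the two codes differ by a triangular permutation of the coordinates. For the Reed-Muller information set, every linear precoding that is not such a permutation has strictly fewer minimum-weight codewords. It then has a smaller maximum-likelihood error probability on the Gaussian channel at all sufficiently high SNR. We also determine the smallest value of the enumerator that linear constraints can achieve, up to a polynomial factor. Finally, we show that linearity is necessary. At every limiting rate in $(0,1)$, there are nonlinear constraints on the Reed-Muller information set for which decoding fails on every noisy binary symmetric channel.

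## I. Introduction

The weight distribution of a linear code governs the standard bounds on its performance under maximum-likelihood (ML) decoding. Polar codes [1] have many low-weight codewords. The usual remedy is to replace the frozen zeros by linear functions of earlier input bits [2]. Polarization-adjusted convolutional (PAC) codes [3] are the best-known example, and their gain is attributed to a better weight distribution [4].

Yao, Fazeli and Vardy [5] gave an algorithm for the exact weight distribution of a polar code, with or without dynamically frozen bits. Its running time is exponential. The reduction that makes length 128 feasible uses automorphisms of the static code, which dynamic constraints generally destroy. Moreover, a single information set typically supports $2^{\Theta(n^2)}$ different codes of length $n$. Computation alone therefore cannot answer the basic question: do dynamically frozen bits always improve the weight distribution, and in what sense?

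### A. Related Prior Work

Earlier answers concern the minimum weight or an ensemble average. Li, Zhang and Gu [6] showed that an upper-triangular pre-transformation does not reduce the minimum distance, and exhibited pre-transformations that remove minimum-weight codewords. The average weight distribution under a random pre-transformation was computed in [7]. For decreasing monomial codes, it was shown in [8] that the average number of minimum-weight codewords does not increase. The minimum-weight codewords of individual pre-transformed codes are analyzed and bounded in [9]–[11]. We know of no earlier comparison of the entire weight enumerator that holds for every pre-transformation, and of no characterization of equality.

Our proof has two classical ancestors. Passing from a space of polynomials to its leading monomials is the idea behind the footprint bound [12]. The fact that a coset has a smaller weight enumerator than the code itself goes back to Sullivan [13]. Our one-step lemma also resembles the bunkbed inequality, which holds for the Ising model [14] but fails for percolation [15].

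### B. Our Contributions

First, we prove that among all linear codes with a given information set, the static code has the largest weight enumerator on $[0,1]$ (Theorem 1). The information set is arbitrary and the result holds at every length $2^m$. The proof deletes the dependencies between input bits one scale at a time.

Next, we show that for decreasing monomial codes, linear constraints either permute the coordinates or strictly decrease the enumerator on all of $(0,1)$ (Theorem 2). For Reed-Muller codes the decrease is already visible at the minimum weight.

We then give a matching lower bound. It is computable with the polar coset recursion of [5], and some PAC code attains it up to a polynomial factor (Theorem 3). Section VI applies these results to ML decoding. Section VII shows that nonlinear constraints can destroy a Reed-Muller code (Theorem 4).

We do not prove that the exact ML error probability is monotone at every noise level. Example 2 shows that our method cannot give this.

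### C. Notations

Throughout, $n=2^m$ and logarithms are to base 2. For a code $D$, let $A_w(D)$ be the number of codewords of weight $w$, and let $A_D(z)=\sum_w A_w(D)z^w$. For a set $E$ of coordinates, $D[E]$ is the set of codewords whose support lies in $E$. Products of binary vectors are taken coordinatewise, and $\langle\cdot,\cdot\rangle$ is the standard inner product over $\mathbb F_2$.

## II. Polar Codes with Dynamically Frozen Bits

We use the polynomial description of polar codes [16]. Let $\mathcal R_m$ be the ring of functions $\mathbb F_2^m\to\mathbb F_2$ in the variables $x_0,\dots,x_{m-1}$. We identify a function with its vector of values. For $I\subseteq\{0,\dots,m-1\}$, the monomial $x^I=\prod_{i\in I}x_i$ is the row of the polar transformation matrix $G_n$ with index

$$[\![I]\!]=\sum_{i\notin I}2^i .$$

Thus the codeword $\mathbf uG_n$ is the polynomial $\sum_I u_{[\![I]\!]}x^I$.

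**Definition 1.** Let $\mathcal A\subseteq\{0,\dots,n-1\}$ be an information set of size $k$, and let $\mathcal F$ be its complement. Given *dynamic constraints* $\{f_i\mid i\in\mathcal F\}$, put

$$\mathbb C=\{\mathbf uG_n \mid u_i=f_i(u_0,\dots,u_{i-1})\text{ for all }i\in\mathcal F\}.$$

If every $f_i$ is linear, we call $\mathbb C$ a *linear precoding* of $\mathcal A$. The *static code* $\mathbb C_0$ is the one with all $f_i=0$.

Pre-transformed polar codes are linear precodings. In these codes $\mathbf u=\mathbf vT$, where $\mathbf v$ vanishes on $\mathcal F$ and $T$ is upper triangular with unit diagonal. PAC codes are the case where $T$ is Toeplitz. In fact, every binary linear code of length $n$ is a linear precoding of some information set [2].

We call $\mathcal A$ *weakly decreasing* if the family $\{I \mid [\![I]\!]\in\mathcal A\}$ is closed under taking subsets. This includes the information sets of all decreasing monomial codes, and hence of Reed-Muller codes $\mathrm{RM}(r,m)$ and of polar codes designed for symmetric channels [16].

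**Example 1.** Let $n=16$ and $\mathcal A=\{6,7,10,11,12,13,14,15\}$. The static code consists of the functions that are affine on each of the halves $x_0=0$ and $x_0=1$, so

$$A_{\mathbb C_0}(z)=(1+14z^4+z^8)^2 .$$

The constraint $u_9=u_6$ replaces the generator $x_0x_3$ by $x_0x_3+x_1x_2$, and gives

$$A_{\mathbb C}(z)=1+12z^4+64z^6+102z^8+64z^{10}+12z^{12}+z^{16}.$$

The code $\mathbb C$ has more words of weight 6 than $\mathbb C_0$, and more words of weight at most 6. So neither the coefficients nor their partial sums are monotone. However,

$$A_{\mathbb C_0}(z)-A_{\mathbb C}(z)=16z^4(1-z^2)^4\ge 0 .$$

The following quantities turn out to be monotone in general.

**Definition 2.** For a linear code $D$ and integers $t\ge0$ and $\ell\ge1$, let

$$B_{t,\ell}(D)=\sum_{|E|=t}\bigl|D[E]\bigr|^{\ell}.$$

Up to normalization, this is the $\ell$-th moment of the number of candidate codewords left after $t$ random erasures. For $\ell=1$ it is the binomial moment $\sum_w A_w(D)\binom{n-w}{t-w}$.

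If $E$ contains each coordinate independently with probability $z$, then it contains the support of a given word of weight $w$ with probability $z^w$. Hence

$$A_D(z)=\mathbb E\,\bigl|D[E]\bigr|=\sum_{t=0}^n z^t(1-z)^{n-t}B_{t,1}(D). \tag{1}$$

## III. Comparing Dynamic and Static Frozen Bits

### A. The Main Theorem

**Theorem 1.** *Let $\mathcal A$ be any information set, and let $\mathbb C$ be any linear precoding of $\mathcal A$. Then*

$$B_{t,\ell}(\mathbb C)\le B_{t,\ell}(\mathbb C_0)$$

*for all integers $0\le t\le n$ and $\ell\ge1$. In particular,*

$$A_{\mathbb C}(z)\le A_{\mathbb C_0}(z)\qquad\text{for all }z\in[0,1].$$

*If the two weight distributions differ, then $\mathbb C$ has fewer codewords at the smallest weight where they differ.*

The rest of this section proves the theorem.

### B. One Step of the Plotkin Construction

Let $U,V\subseteq\mathbb F_2^N$ be linear codes, and let $\varphi:V\to\mathbb F_2^N$ be linear. Define the code of length $2N$

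$$D_\varphi=\bigl\{\bigl(a+\varphi(v),\;a+\varphi(v)+v\bigr)\ \big|\ a\in U,\ v\in V\bigr\}.$$

For $\varphi=0$ this is the Plotkin sum $D_0$. We call $v\in V$ *consistent* if $\varphi(v)+\sigma v\in U$ for some $\sigma\in\mathbb F_2^N$.

**Lemma 1.** *For all $t$ and $\ell$, we have $B_{t,\ell}(D_\varphi)\le B_{t,\ell}(D_0)$. If $B_{t,1}(D_\varphi)=B_{t,1}(D_0)$, then every $v\in V$ of weight $t$ is consistent.*

*Proof.* Group the coordinates into $N$ pairs, with one coordinate from each half. A set $E$ of coordinates is described by three pieces of data:

- the set $Q$ of pairs contained in $E$;
- the set $P$ of pairs that meet $E$ in exactly one coordinate;
- a vector $\sigma$ supported in $P$, where $\sigma_i=1$ if $E$ contains the first coordinate of pair $i$, and $\sigma_i=0$ if it contains the second.

Note that $|E|=|P|+2|Q|$ does not depend on $\sigma$.

A word $(c,c+v)$ is supported in $E$ if and only if $v$ is supported in $P\cup Q$ and $c=\sigma v$ outside $Q$. Therefore

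$$B_{t,\ell}(D_\varphi)=\sum_{|P|+2|Q|=t}\ \ \sum_{v_1,\dots,v_\ell\in V[P\cup Q]} N_\varphi(P,Q,v_1,\dots,v_\ell), \tag{2}$$

where $P$ and $Q$ are disjoint, and $N_\varphi$ counts the solutions $(a_1,\dots,a_\ell,\sigma)\in U^\ell\times\mathbb F_2^P$ of

$$a_s+\sigma v_s=\varphi(v_s)\quad\text{outside }Q,\qquad s=1,\dots,\ell. \tag{3}$$

Once $v_1,\dots,v_\ell$ are fixed, (3) is a linear system in $(a_1,\dots,a_\ell,\sigma)$, and $\varphi$ appears only on its right-hand side. So $N_\varphi$ is either $0$ or $N_0$. This proves the inequality.

Since $N_0\ge1$, equality forces every system in (2) to be solvable. Taking $\ell=1$, $Q=\emptyset$, and $P$ equal to the support of $v$ gives the second claim. ∎

### C. Proof of Theorem 1

For $0\le j\le m$, cut the input indices into consecutive blocks of length $2^j$. In each constraint $f_i$, delete the terms $u_l$ for which $l$ is not in the block of $i$. Call the resulting code $\mathbb C^{(j)}$. It is a linear precoding of $\mathcal A$, with $\mathbb C^{(m)}=\mathbb C$ and $\mathbb C^{(0)}=\mathbb C_0$.

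**Lemma 2.** *Let $0\le j<m$. For each $S\subseteq\{j+1,\dots,m-1\}$ there are subspaces $U_S,V_S\subseteq\mathcal R_j$ and a linear map $\varphi_S:V_S\to\mathcal R_j$ with the following property. If*

$$U=\bigoplus_S x^SU_S,\qquad V=\bigoplus_S x^SV_S,\qquad \varphi\Bigl(\sum_S x^Sv_S\Bigr)=\sum_S x^S\varphi_S(v_S), \tag{4}$$

*then*

$$\mathbb C^{(j+1)}=\{a+\varphi(v)+x_jv\mid a\in U,\ v\in V\},\qquad \mathbb C^{(j)}=U\oplus x_jV .$$

*Proof.* The blocks of length $2^{j+1}$ are indexed by the sets $S$. Block $S$ contributes $x^S(x_jv_S+c_S)$ to the codeword, with $v_S,c_S\in\mathcal R_j$. The first half of the block holds the coefficients of $v_S$, and the second half holds those of $c_S$. In both codes, different blocks are constrained independently.

The constraints on the first half involve only the first half, and they are the same in both codes. Let $V_S$ be their solution space.

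Now fix $v_S\in V_S$. In $\mathbb C^{(j+1)}$, the information bits of the second half are free, and they determine its frozen bits. Let $\varphi_S(v_S)$ be the solution in which these information bits are zero. It depends linearly on $v_S$. The set of all solutions $c_S$ is $\varphi_S(v_S)+U_S$, where $U_S$ is the solution space for $v_S=0$. Setting $v_S=0$ deletes exactly the terms that are deleted in passing to $\mathbb C^{(j)}$. So $U_S$ is also the solution space of the second half in $\mathbb C^{(j)}$. ∎

Order the coordinates so that those with $x_j=0$ come first, and pair the points that differ only in $x_j$. Then Lemma 2 says that $\mathbb C^{(j+1)}=D_\varphi$ and $\mathbb C^{(j)}=D_0$. By Lemma 1,

$$B_{t,\ell}(\mathbb C^{(m)})\le B_{t,\ell}(\mathbb C^{(m-1)})\le\dots\le B_{t,\ell}(\mathbb C^{(0)}). \tag{5}$$

This is the first claim of Theorem 1, and (1) gives the second. If $t$ is the smallest weight at which the distributions differ, then

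$$B_{t,1}(\mathbb C_0)-B_{t,1}(\mathbb C)=A_t(\mathbb C_0)-A_t(\mathbb C),$$

which gives the third. ∎

Lemma 1 has no analogue for the exact error probability.

**Example 2.** Let $N=3$, let $U$ be the repetition code, and let $V$ be the even-weight code. If $\pi$ is the cyclic shift, then $\{(c,\pi c)\mid c\in\mathbb F_2^3\}$ is of the form $D_\varphi$. Both $D_\varphi$ and $D_0$ have weight enumerator $(1+z^2)^3$.

On the erasure channel with erasure probability $\varepsilon$, the codeword is ambiguous with probability $1-(1-\varepsilon^2)^3$ for $D_\varphi$. For $D_0$ this probability is $3\varepsilon^2-2\varepsilon^3+3\varepsilon^4(1-\varepsilon)^2$. The first exceeds the second by $2\varepsilon^3(1-\varepsilon)^3$.

## IV. The Case of Equality

### A. Triangular Permutations

Some dynamic constraints merely relabel the coordinates.

**Definition 3.** A *triangular permutation* of $\mathbb F_2^m$ is a map $\tau$ of the form

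$$x_i\mapsto x_i+\sigma_i(x_0,\dots,x_{i-1}),\qquad 0\le i<m,$$

where the $\sigma_i$ are arbitrary Boolean functions. We write $D\circ\tau=\{p\circ\tau\mid p\in D\}$.

These maps form a group of order $2^{n-1}$. The lower-triangular affine group used in [5], [16] is the subgroup in which every $\sigma_i$ is affine.

**Example 3.** The $(16,11)$ code in [5, Example 3] has the information set of $\mathrm{RM}(2,4)$, with $u_4=u_3$ and $u_8=u_5+u_6$. It is obtained from $\mathrm{RM}(2,4)$ by the substitution $x_2\mapsto x_2+x_0x_1$, $x_3\mapsto x_3+x_0x_2+x_1x_2$. So these constraints do not change the weight distribution.

For weakly decreasing information sets, this is the only way in which linear constraints can fail to help.

**Theorem 2.** *Let $\mathcal A$ be weakly decreasing. Let $\mathbb C$ be a linear precoding of $\mathcal A$ that is not of the form $\mathbb C_0\circ\tau$ with $\tau$ triangular. Then:*

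*(a) $A_{\mathbb C}(z)<A_{\mathbb C_0}(z)$ for every $z\in(0,1)$.*

*(b) If $\mathbb C_0=\mathrm{RM}(r,m)$ and $d=2^{m-r}$, then $A_d(\mathbb C)<A_d(\mathbb C_0)$.*

In particular, among the linear precodings of such a set $\mathcal A$, one value of the weight enumerator in $(0,1)$ identifies the static code up to equivalence. At most $2^{n-1}$ precodings fail to improve it.

### B. From Local to Global Consistency

In the definition of consistency, $\sigma$ may depend on $v$. The next lemma shows that for the codes considered here, a single $\sigma$ works for every $v$.

**Lemma 3.** *Let $U,V\subseteq\mathcal R_{m-1}$ be spanned by sets of monomials that are closed under taking divisors, and let $\varphi:V\to\mathcal R_{m-1}$ be linear. Assume one of the following:*

*(a) every $v\in V$ is consistent;*

*(b) $V=\mathrm{RM}(r-1,m-1)$, $U=\mathrm{RM}(r,m-1)$, and every $v\in V$ of weight $2^{m-r}$ is consistent.*

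*Then there is a $\sigma\in\mathcal R_{m-1}$ such that $\varphi(v)+\sigma v\in U$ for all $v\in V$.*

*Proof.* We have $\langle x^I,x^J\rangle=1$ exactly when $I\cup J$ contains every variable. By a dimension count, $U^\perp$ is spanned by the monomials $x^J$ whose complementary monomial is not in $U$. This set of monomials is also closed under taking divisors.

Define a bilinear form on $V\times U^\perp$ by $\beta(v,h)=\langle\varphi(v),h\rangle$. If $\varphi(v)+\sigma v\in U$, then $\beta(v,h)=\langle\sigma,vh\rangle$. Hence, in case (a),

$$vh=0\ \Longrightarrow\ \beta(v,h)=0 . \tag{6}$$

In case (b), (6) holds whenever $v$ is the indicator of an affine subspace of codimension at most $r-1$. Indeed, such a subspace is a disjoint union of subspaces of codimension exactly $r-1$. Their indicators are words of $V$ of weight $2^{m-r}$, and each of them annihilates $h$.

**Claim.** For $x^I\in V$ and $x^J\in U^\perp$, the value $\beta(x^I,x^J)$ depends only on $I\cup J$.

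*Proof of the claim.* Applying (6) to $v=x^I$ and $h=x^J+x^{J\setminus I}$ gives

$$\beta(x^I,x^J)=\beta(x^I,x^{J\setminus I}). \tag{7}$$

So it suffices to compare two pairs $(I,J)$ and $(I',J')$ with the same union, where $I\cap J=I'\cap J'=\emptyset$. Put

$$v=x^I+x^{I'},\qquad h=x^J+x^{J'}+x^{J\cap J'} .$$

We have $J'\setminus I=J\cap J'=J\setminus I'$. Thus the six terms of $vh$ cancel in pairs, and $vh=0$. In case (a), (6) gives $\beta(v,h)=0$. Four of the six terms of $\beta(v,h)$ cancel by (7). What remains is $\beta(x^I,x^J)=\beta(x^{I'},x^{J'})$.

In case (b), the same argument applies when $I'$ is obtained from $I$ by adding, removing or exchanging one element. In that case $v$ equals $x^{I\cap I'}$ times a nonconstant affine function of the remaining variables, so it is the indicator of a subspace of codimension at most $r-1$.

Any two sets $I$ and $I'$ are joined by such moves within $I\cup I'$, through sets whose sizes lie between $|I|$ and $|I'|$. In case (b), membership of a monomial in $V$ or $U^\perp$ depends only on its degree. So all the intermediate pairs are admissible, and the claim follows. □

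By the claim, there is a linear functional $\Lambda$ on $\mathcal R_{m-1}$ with $\beta(v,h)=\Lambda(vh)$ for all $v\in V$ and $h\in U^\perp$. Write $\Lambda=\langle\sigma,\cdot\rangle$. Then $\varphi(v)+\sigma v$ is orthogonal to $U^\perp$, and so it lies in $U$. ∎

### C. Proof of Theorem 2

Suppose that equality holds in (a) for some $z\in(0,1)$. By (1) and (5),

$$B_{t,1}(\mathbb C^{(j+1)})=B_{t,1}(\mathbb C^{(j)}) \tag{8}$$

for all $j$ and $t$.

Suppose instead that equality holds in (b). By Theorem 1, no $\mathbb C^{(j)}$ has a nonzero word of weight less than $d$. Hence $B_{d,1}(\mathbb C^{(j)})=\binom nd+A_d(\mathbb C^{(j)})$, and (5) gives (8) for $t=d$ and all $j$.

In either case, we prove by induction on $j$ that $\mathbb C^{(j)}=\mathbb C_0\circ\tau_j$ for a triangular permutation $\tau_j$ that fixes $x_j,\dots,x_{m-1}$. The case $j=m$ then contradicts the hypothesis of the theorem. For $j=0$ we take the identity.

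Assume the statement for $j$, and let $D=\mathbb C^{(j+1)}\circ\tau_j^{-1}$. The substitution $\tau_j^{-1}$ acts only on $\mathcal R_j$. So by Lemma 2,

$$D=\{a+\varphi(v)+x_jv\mid a\in U,\ v\in V\},\qquad \mathbb C_0=U\oplus x_jV,$$

where $U$, $V$ and $\varphi$ again have the form (4). Since $\mathcal A$ is weakly decreasing, $U$ and $V$ are spanned by divisor-closed sets of monomials. In case (b) they are the Reed-Muller codes in Lemma 3(b).

By (8) and Lemma 1, the hypothesis of Lemma 3 holds. We obtain a function $\sigma$ of the variables other than $x_j$ such that $\varphi(v)+\sigma v\in U$ for all $v\in V$.

It remains to remove the dependence of $\sigma$ on $x_{j+1},\dots,x_{m-1}$. Let $\sigma^*\in\mathcal R_j$ be obtained by setting these variables to zero. Fix $S$ and $v_S\in V_S$. Since $V$ is divisor-closed,

$$w=v_S\prod_{i\in S}(1+x_i)=\sum_{T\subseteq S}x^Tv_S$$

lies in $V$. Expand $\varphi(w)+\sigma w\in U$ as a polynomial in $x_{j+1},\dots,x_{m-1}$ over $\mathcal R_j$, and take the coefficient of $x^S$.

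By (4), the term $\varphi(w)$ contributes $\varphi_S(v_S)$. To find the contribution of $\sigma w$, we may set $x_i=0$ for all $i>j$ outside $S$. Then $w$ vanishes unless $x_i=0$ for all $i\in S$ as well, so $\sigma w$ becomes $\sigma^*w$. Its contribution is therefore $\sigma^*v_S$. Hence

$$\varphi_S(v_S)+\sigma^*v_S\in U_S .$$

Multiplying by $x^S$ and summing over $S$, we get $\varphi(v)+\sigma^*v\in U$ for all $v\in V$. Therefore

$$D=\{a+(x_j+\sigma^*)v\mid a\in U,\ v\in V\}=\mathbb C_0\circ\rho,$$

where $\rho$ maps $x_j$ to $x_j+\sigma^*$ and fixes the other variables. Taking $\tau_{j+1}=\rho\circ\tau_j$ completes the induction. ∎

## V. The Smallest Weight Enumerator

Theorem 1 identifies the worst linear precoding. We now consider the best one.

For $0\le i\le n$, let $L_i$ be the span of rows $i,\dots,n-1$ of $G_n$. For $i\ge1$ this is the polar coset of the all-zero path of length $i$, so $A_{L_i}$ can be computed in polynomial time by [5, Algorithm 1]. Let $\nu_i$ be the number of frozen indices that are at least $i$, and put

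$$M_{\mathcal A}(z)=\max_{0\le i\le n}2^{-\nu_i}A_{L_i}(z).$$

**Theorem 3.** *Every linear precoding $\mathbb C$ of $\mathcal A$ satisfies $A_{\mathbb C}(z)\ge M_{\mathcal A}(z)$ for all $z\in[0,1]$. Some PAC code with information set $\mathcal A$ and memory less than $n$ satisfies $A_{\mathbb C}(z)\le n(k+1)M_{\mathcal A}(z)$ for all $z\in[0,1]$.*

*Proof.* The code $D=\mathbb C\cap L_i$ has index $2^{\nu_i}$ in $L_i$. For any coset $y+D$, the set $(y+D)[E]$ is either empty or a coset of $D[E]$. The first equality in (1) also holds for cosets, so $A_{y+D}(z)\le A_D(z)$. Summing over the cosets in $L_i$ gives $A_{L_i}(z)\le2^{\nu_i}A_{\mathbb C}(z)$.

For the second claim we use the averaging argument of [7]. Let $u_l=\sum_{s\le l}c_{l-s}v_s$, where $c_0=1$ and $c_1,\dots,c_{n-1}$ are independent uniform bits. If the first nonzero entry of $\mathbf v$ has index $i$, then $\mathbf uG_n$ is uniform on $L_i\setminus L_{i+1}$. For $i\in\mathcal A$, the number of such messages is $2^{-\nu_i}|L_i\setminus L_{i+1}|$. Hence

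$$\mathbb E\,A_{\mathbb C}(z)=1+\sum_{i\in\mathcal A}2^{-\nu_i}\bigl(A_{L_i}(z)-A_{L_{i+1}}(z)\bigr)\le(k+1)M_{\mathcal A}(z).$$

The sum of $A_w(\mathbb C)/\mathbb E A_w(\mathbb C)$, taken over the weights $w\ge1$ with nonzero mean, has expectation at most $n$. So some convolution has $A_w(\mathbb C)\le n\,\mathbb EA_w(\mathbb C)$ for every $w$. ∎

## VI. Applications to Maximum-Likelihood Decoding

### A. The Union Bound

Let $W$ be a binary memoryless symmetric (BMS) channel with Bhattacharyya parameter $Z$. Let $P_w$ be the ML error probability between two words at distance $w$, with ties broken uniformly. The union bound for a linear code $D$ is

$$\mathrm{UB}_W(D)=\sum_{w\ge1}A_w(D)P_w .$$

**Corollary 1.** *Let $0\in\mathcal F$, and let $\mathbb C$ be a linear precoding of $\mathcal A$. Then $\mathrm{UB}_W(\mathbb C)\le\mathrm{UB}_W(\mathbb C_0)$ for every BMS channel $W$. The inequality is strict if $0<Z<1$ and the hypotheses of Theorem 2 hold.*

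*Proof.* Let $\lambda(y)=\ln\bigl(W(y|0)/W(y|1)\bigr)$, and put

$$b(\theta)=\sum_y\sqrt{W(y|0)W(y|1)}\;e^{\mathrm i\theta\lambda(y)} .$$

Outputs for which either likelihood is zero are omitted, and the sum is an integral for continuous outputs. The function $b$ is continuous, it is real by symmetry, and $|b(\theta)|\le b(0)=Z$.

Let $\mu$ be the Cauchy distribution of scale $1/2$, so that $e^{-|\lambda|/2}=\int e^{\mathrm i\theta\lambda}\,d\mu(\theta)$. Apply the identity $\min(p,q)=\sqrt{pq}\,e^{-|\ln(p/q)|/2}$ to $w$ uses of the channel. This gives $P_w=\frac12\int b(\theta)^w\,d\mu(\theta)$.

The parity of a codeword equals $u_0$, so all weights in both codes are even. Hence, for $D=\mathbb C$ and $D=\mathbb C_0$,

$$\mathrm{UB}_W(D)=\frac12\int\bigl(A_D(|b(\theta)|)-1\bigr)\,d\mu(\theta).$$

Now apply Theorem 1. For strictness, apply Theorem 2(a) for $\theta$ near zero. ∎

For instance, the weight distribution of the $(128,64)$ 5G polar code computed in [5] bounds the ML error probability of every linear precoding of that code, on every BMS channel.

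### B. Reed-Muller Information Sets

**Corollary 2.** *Let $\mathbb C$ be a linear precoding of the information set of $\mathrm{RM}(r,m)$ that is not equivalent to $\mathrm{RM}(r,m)$. On the binary-input Gaussian channel, $\mathbb C$ has a strictly smaller ML block error probability than $\mathrm{RM}(r,m)$ at all sufficiently high SNR.*

*Proof.* Let $d=2^{m-r}$. For a fixed linear code with no nonzero word of weight less than $d$, the error probability is $(A_d+o(1))P_d$ as the SNR grows. The upper estimate is the union bound. The lower estimate is the second Bonferroni inequality, because the intersection of two distinct error half-spaces of weight $d$ is strictly farther from the transmitted point than either one. Now apply Theorem 2(b). ∎

Theorem 1 also transfers known asymptotic bounds from Reed-Muller codes to all their linear precodings. We use two published results.

The first is Samorodnitsky's inequality [17], [18]. For a linear code $D$, let $H_D(\varepsilon)=\mathbb E\dim D[E]$, where $E$ contains each coordinate independently with probability $\varepsilon\in[0,1]$. Then

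$$\log A_D(2^\varepsilon-1)\le H_D(\varepsilon). \tag{9}$$

The second is the theorem of Abbe and Sandon [19, Theorem 1]. If the rates of a sequence of Reed-Muller codes tend to a limit below the capacity of a BMS channel, then their block error probability is $2^{-2^{\Omega(\sqrt m)}}$.

**Corollary 3.** *Let $\mathrm{RM}(r_m,m)$ have rate tending to $R\in(0,1)$, and let $\mathbb C_m$ be arbitrary linear precodings of their information sets. Then, for every $z\in[0,1]$,*

$$\lim_{m\to\infty}\frac1n\log A_{\mathbb C_m}(z)=\max\{0,\ \log(1+z)-1+R\}.$$

*On every BMS channel whose cutoff rate $1-\log(1+Z)$ exceeds $R$, the ML block error probability of $\mathbb C_m$ is $2^{-2^{\Omega(\sqrt m)}}$.*

*Proof.* Write $H=H_{\mathrm{RM}(r_m,m)}$ and fix $\varepsilon_0<1-R$. On the erasure channel, $H(\varepsilon_0)$ is at most $2n$ times the block error probability. So $H(\varepsilon_0)=2^{-2^{\Omega(\sqrt m)}}$.

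Each further erasure raises the dimension by at most one. By Theorem 1 and (9),

$$\log A_{\mathbb C_m}(z)\le H(\varepsilon_0)+n\max\{0,\ \log(1+z)-\varepsilon_0\}.$$

Letting $\varepsilon_0$ increase to $1-R$ gives the upper bound on the limit. The terms $i=0$ and $i=n$ in Theorem 3 give the lower bound.

For the last claim, take $z=Z$ and $\varepsilon_0=\log(1+Z)$. The error probability is at most $A_{\mathbb C_m}(Z)-1\le2^{H(\varepsilon_0)}-1$. ∎

## VII. Nonlinear Dynamic Constraints

Definition 1 makes sense for arbitrary Boolean functions $f_i$. We now show that the conclusion of Corollary 3 on decoding then fails at every rate. Consequently, Theorem 1 does not extend to the distance enumerators of nonlinear precodings.

**Theorem 4.** *Let $\mathrm{RM}(r_m,m)$ have rate tending to $R\in(0,1)$. There are Boolean dynamic constraints on their information sets with the following property. On every binary symmetric channel with crossover probability $p\in(0,1/2]$, and with uniform messages, the probability of correct decoding tends to zero under every decoder.*

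*Proof.* Write $r=r_m$ and let $t=\lfloor m^{1/4}\rfloor$. We have $r=m/2+O(\sqrt m)$, so $t\le r$ for large $m$.

Rename the last $t$ variables $y_1,\dots,y_t$. Write each polynomial as $c=\sum_Sy^Sc_S$, with $S\subseteq\{1,\dots,t\}$ and $c_S\in\mathcal R_{m-t}$. The coefficients of $c_S$ form a block of consecutive input bits, and block $S$ precedes block $S'$ whenever $S\supsetneq S'$.

Let $\mathbb C$ consist of all polynomials

$$c=h+\prod_{s=1}^t(y_s+g_s), \tag{10}$$

where $g_1,\dots,g_t\in\mathrm{RM}(r-t+1,m-t)$, and $h\in\mathrm{RM}(r,m)$ satisfies $h_S=0$ whenever $|S|=t-1$. Then

$$c_S=h_S+\prod_{s\notin S}g_s .$$

For $|S|\ge t-1$, the block $c_S$ ranges over $\mathrm{RM}(r-|S|,m-t)$, and the blocks with $|S|=t-1$ are the functions $g_s$. For $|S|\le t-2$, the block $c_S$ ranges over a coset of $\mathrm{RM}(r-|S|,m-t)$ that is determined by earlier blocks. So the information bits of $\mathrm{RM}(r,m)$ are free, and every frozen bit is a function of earlier bits. The representation (10) is unique.

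Now reveal $h$ to the decoder. There remain $2^{t\kappa}$ equally likely codewords, where $\kappa=\dim\mathrm{RM}(r-t+1,m-t)$. By the central limit theorem, $\kappa=(R+o(1))2^{m-t}$.

For each value of the first $m-t$ variables, the product in (10) equals 1 at exactly one value of $(y_1,\dots,y_t)$. So each remaining codeword is at distance $2^{m-t}$ from $h$. The likelihood of any output given such a codeword is thus at most $((1-p)/p)^{2^{m-t}}$ times its likelihood given $h$. Summing over the outputs, the probability of correct decoding is at most

$$2^{-t\kappa}\Bigl(\frac{1-p}{p}\Bigr)^{2^{m-t}}=2^{-2^{m-t}\left(t(R+o(1))-\log\frac{1-p}{p}\right)} .$$

This tends to zero because $t\to\infty$. ∎

## VIII. Conclusion

For every information set, freezing to zero maximizes the weight enumerator on $[0,1]$ among all linear dynamic constraints. For weakly decreasing information sets, every linear precoding other than a triangular relabeling is a strict improvement. The best possible value of the enumerator is given, up to a polynomial factor, by the enumerators of polar cosets. With nonlinear constraints, even a Reed-Muller information set gives no guarantee on the binary symmetric channel.

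Two questions are not settled here. The first is whether, for decreasing monomial codes, the exact ML error probability can increase under a linear precoding at some noise level. The second is whether every linear precoding of a Reed-Muller code is reliable on the binary symmetric channel at rates between the cutoff rate and capacity. By Theorem 4, a proof would have to use linearity.
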